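# Centred Class-Wise Means Are the Smallest Weights a Softmax Layer Can Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

The weights of a trained Softmax layer are often explained by the class-wise means and covariances of its input, under a Gaussian model. We ask which weights are possible when nothing but these statistics is known. For any data and any number of classes, we prove a sharp lower bound on the component of the weights along the centred means. For equiangular means and isotropic pooled covariance, the centred means at an explicit scale are the unique smallest weights that training can produce. When the within-class covariance is small, a single matrix inequality describes the attainable weights, up to factors tending to one, and many of them are far from aligned. For transfer learning, we obtain a closed-form initialization whose loss guarantee holds for all data and cannot be improved.

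## Introduction

A common way to reuse a pretrained network is to freeze its representation and fit a new Softmax layer. With many candidate networks, it is attractive to skip the fitting and read the classifier off a few statistics of the target data. One then needs to know what these statistics say about the classifier that training would have produced.

Seddik and Tamaazousti (2022) study this for Gaussian mixtures. They call a representation *near-optimal* when its class-wise means are almost orthogonal and its covariances are small and almost isotropic. They conclude that the weights are then nearly proportional to the centred means, with an implicit scale. Papyan, Han, and Donoho (2020) observed this alignment and derived it for exactly collapsed representations. Beck, Bar Sinai, and Levi (2026) show that label smoothing selects Fisher's discriminant on Gaussian data, and leave general distributions open. We ask the inverse question: *among all data with given means and covariance, which Softmax layers can result from training?*

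Our **(1)** first contribution identifies what the means alone impose (see section *What the Class-Wise Means Impose*). Our **(2)** second contribution is an exact, non-asymptotic formula for the smallest attainable weights, with or without label smoothing (see section *The Smallest Attainable Weights*). Our **(3)** third contribution is a matrix inequality that is asymptotically necessary and sufficient for attainability (see section *Attainable Weights for Near-Optimal Representations*). Our **(4)** fourth contribution is a minimax initialization (see section *Consequences for Transfer Learning*).

The closest earlier results concern two distributions. The two-class constants in Propositions 2 and 4 appear in the thermodynamic uncertainty relation of Timpanaro et al. (2019) and the divergence bounds of Nishiyama (2022). We follow Nishiyama's use of the Cauchy–Schwarz and Jensen inequalities. With three or more classes, the convexity behind those bounds fails and the extremal data undergo a phase transition. Viewing a fitted logistic model as a family of exponential tilts is classical (e.g., Qin and Zhang 1997), as is minimax classification under moment constraints (Lanckriet et al. 2002; Farnia and Tse 2016). To our knowledge, the multiclass bounds and the description of the attainable weights are new.

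**Notation:** $[k]=\{1,\dots,k\}$, and $e_1,\dots,e_k$ is the standard basis of $\mathbb R^k$. We write $u=\mathbf 1_k/k$, $P=I_k-\mathbf 1_k\mathbf 1_k^\top/k$ and $\chi=\|e_\ell-u\|^2=(k-1)/k$. The norm $\|\cdot\|$ is the Euclidean or operator norm. For matrices, $\langle\cdot,\cdot\rangle$, $\|\cdot\|_F$ and $\mathrm{Cos}$ refer to the Frobenius inner product. The semidefinite order is $\succeq$, and $H$ is the Shannon entropy.

## Settings

A *law* is a distribution of a representation and its class, $(x,c)\in\mathbb R^p\times[k]$, with finite second moments and $k\ge2$. It may be the empirical distribution of a training set. We take the classes equally likely, since weighting classes by their inverse frequencies reduces the general case to this one.

Let $m_\ell$ and $C_\ell$ be the mean and covariance of class $\ell$, and define

$$m=\frac1k\sum_\ell m_\ell,\qquad \bar m_\ell=m_\ell-m,\qquad \bar M=[\bar m_1,\dots,\bar m_k],$$

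$$C=\frac1k\sum_\ell C_\ell,\qquad B=\frac1k\bar M\bar M^\top,\qquad \Sigma=B+C=\mathrm{Cov}(x).$$

Throughout, the prescribed means are distinct and the prescribed pooled covariance $C$ is positive definite.

A *head* is a pair $(W,b)$ with $W=[w_1,\dots,w_k]$, normalized by $W\mathbf 1_k=0$. Its logits are $z(x)=W^\top x+b$ and its output is $q(x)=\mathrm{softmax}(z(x))$. For $0\le\varepsilon<1/2$, the generalized labels of Seddik and Tamaazousti (2022) can be written as

$$y=u+\tau(e_c-u),\qquad \tau=\frac{1-2\varepsilon}{1+(k-2)\varepsilon}.$$

A head is *trained* on a law if it minimizes the convex loss $\mathcal L=-\mathbb E[y^\top\log q]$, that is, if

$$\mathbb E[q-y]=0,\qquad \mathbb E[(q-y)x^\top]=0. \tag{1}$$

This holds in particular when $q(x)=\mathbb E[y\mid x]$. When $C\succ0$, a trained head is unique if it exists, up to a common shift of the biases. A head is *attainable* if it is trained on some law with the prescribed means and pooled covariance.

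The margins of a head at the class-wise means, and their average, are

$$D_{ij}=z_i(m_i)-z_j(m_i),\qquad \bar D=\frac1{k(k-1)}\sum_{i\ne j}D_{ij}=\frac{\langle W,\bar M\rangle}{k-1}.$$

We measure class separation by

$$R^2=\frac{\mathrm{tr}(\Sigma^{-1}B)}{k-1}\in(0,1).$$

The numerator is the H-score of Bao et al. (2019). The least-squares predictor of $e_c-u$ is $v(x)=\frac1k\bar M^\top\Sigma^{-1}(x-m)$. It satisfies

$$u^\top v=0,\qquad \mathbb E\|v\|^2=\mathbb E[(e_c-u)^\top v]=\chi R^2. \tag{2}$$

Some statements use the geometry of near-optimal representations.

**Assumption 1** (Symmetric statistics).

- *A1) $\|m_i\|^2=\mu_1$ and $m_i^\top m_j=\mu_2$ for $i\ne j$, with $\mu=\mu_1-\mu_2>0$.*
- *A2) $C=\sigma^2I_p$.*

Under A1, we have $\bar M^\top\bar M=\mu P$, $\bar M^\top m=0$ and $B=(\mu/k)\Pi$, where $\Pi$ projects onto the span of the centred means. Under both conditions, $R^2=\mu/(\mu+k\sigma^2)$ and $v(x)=R^2\bar M^\top x/\mu$.

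## Main Results

### Preliminaries

Our constants come from the function

$$g(r)=\frac1r\log\frac{1+(k-1)r}{1-r}=\int_{-1}^{k-1}\frac{dt}{1+tr},\qquad 0\le r<1.$$

The integral shows that $g$ is strictly convex, that $g'(0)=-k(k-2)/2$, and that $g(r)\to\infty$ as $r\to1$. Let $r_s$ be its minimizer, which is positive exactly when $k\ge3$. Let $H_k(r)=H(u+r(e_1-u))$. Direct computation gives

$$\mathrm{softmax}\big(rg(r)(e_\ell-u)\big)=u+r(e_\ell-u),\qquad H_k'(r)=-\chi rg(r). \tag{3}$$

We need two tools. The entropy inequality in the first is due to Harremoës and Topsøe (2001).

**Lemma 1.** *If $q$ is a positive probability vector with $\|q-u\|^2=\chi r^2$ and $r\ge0$, then*

$$(q-u)^\top\log q\ge\chi r^2g(r),\qquad H(q)\le H_k(r).$$

*Proof.* We may assume $0<r<1$. Put $a=1/k+\chi r$ and $a'=(1-r)/k$. The vector $(a,a',\dots,a')$ has the same sum and sum of squares as $q$. Moreover $q_\ell-1/k=(q-u)^\top(e_\ell-u)\le\chi r$, so $q_\ell\le a$.

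Let $f(t)$ be $(t-1/k)\log t$ or $t\log t$. In both cases $f'''<0$. Let $T$ be the quadratic that meets $f$ at $a$ and is tangent to it at $a'$. For $0<t\le a$, the interpolation remainder gives, for some $\xi>0$,

$$f(t)-T(t)=\tfrac16f'''(\xi)(t-a)(t-a')^2\ge0.$$

Hence $\sum_\ell f(q_\ell)\ge\sum_\ell T(q_\ell)=f(a)+(k-1)f(a')$, which gives both claims. □

**Lemma 2** (Increasing the covariances). *Suppose a head is trained on a law whose classes have support $\mathbb R^p$ and covariances $C_\ell'$. For any $C_\ell\succeq C_\ell'$, it is also trained on a finitely supported law with the same means and with covariances $C_\ell$.*

*Proof.* See supplementary material. □

### What the Class-Wise Means Impose

For $\varepsilon=0$, equation 1 has a useful interpretation. Redraw each label from $q(x)$. The class proportions, the class-wise means and $\Sigma$ are unchanged, and therefore so is $C$. We call the result the *relabelled law*.

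**Proposition 1.** *Let $\varepsilon=0$. Every trained head has $D_{ij}>0$ for all $i\ne j$. Conversely, every head with affinely independent weight vectors and positive margins is trained on some law with the given means and a positive definite pooled covariance.*

*Proof.* Class $i$ of the relabelled law has distribution $\nu_i(dx)=kq_i(x)\mathbb P(dx)$ and mean $m_i$. Therefore

$$D_{ij}=\int(z_i-z_j)\,d\nu_i=\mathrm{KL}(\nu_i\|\nu_j),$$

which is positive because $m_i\ne m_j$. For the converse, see supplementary material. □

Thus a trained layer never misclassifies a class-wise mean. For affinely independent weights, the means impose nothing else.

### The Smallest Attainable Weights

Knowing the covariance makes this constraint quantitative. Define

$$\kappa(s)=\tau s^2\,g\big(\max(\tau s,r_s)\big),\qquad 0<s<1.$$

**Proposition 2** (Sharp bound along the centred means).

*(i) Every trained head, on every law, satisfies $\bar D\ge\kappa(R)$.*

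*(ii) Suppose that Assumption 1 holds and that $\tau>r_s$, as is the case for $\varepsilon=0$. Then the head*

$$W_\star=\frac{\kappa(R)}\mu\,\bar M,\qquad b=0$$

*is attainable. So is every head $W=t\bar M/\mu+V$, $b=-W^\top m$, with*

$$\bar M^\top V=0,\qquad V\mathbf 1_k=0,\qquad \kappa(R)<t<\log\frac{1-\varepsilon}{\varepsilon}.$$

*The upper limit is $+\infty$ when $\varepsilon=0$.*

*Proof.* Define $\rho(x)\in[0,1)$ by $\|q-u\|^2=\chi\rho^2$. Equations 1 and 2 give $\mathbb E[(q-u)^\top v]=\tau\chi R^2$. By Cauchy–Schwarz, $\mathbb E\rho^2\ge\tau^2R^2$.

Let $\Psi(s)=s\,g(\max(\sqrt s,r_s))$. Its derivative is $g(r_s)$ for $s\le r_s^2$, and $g(r)+rg'(r)/2$ at $s=r^2\ge r_s^2$. Hence $\Psi$ is increasing and convex. Also $\Psi(r^2)\le r^2g(r)$. Equation 1, Lemma 1 and Jensen's inequality now give

$$\tau\chi\bar D=\mathbb E[(y-u)^\top z]=\mathbb E[(q-u)^\top\log q]\ge\chi\,\mathbb E\Psi(\rho^2)\ge\chi\Psi(\tau^2R^2).$$

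This proves (i). For (ii), see supplementary material. □

**Corollary 1.** *In the setting of Proposition 2(ii), every attainable head satisfies*

$$\|W\|_F\,\mathrm{Cos}(W,\bar M)\ge\|W_\star\|_F. \tag{4}$$

*Hence $W_\star$ is the unique attainable weight matrix of least norm. If $\varepsilon=0$ and $p\ge k$, every combination of a norm and a cosine that satisfies (4) strictly occurs.*

*Proof.* The left side of (4) equals $\bar D\sqrt{(k-1)/\mu}$, and the right side equals $\kappa(R)\sqrt{(k-1)/\mu}$. For the last claim, vary $t$ and $\|V\|_F$. □

For $\varepsilon=0$ and $R\ge r_s$, the smallest weights are

$$w_\ell=\frac R\mu\log\frac{1+(k-1)R}{1-R}\;\bar m_\ell,\qquad R^2=\frac{\mu}{\mu+k\sigma^2}.$$

Their margins equal $\log(2\mu/\sigma^2)+o(1)$ as $\sigma\to0$.

**Remark 1** (Two classes). *For $k=2$, centring and whitening reduce any statistics to Assumption 1, and every $W$ has the form $t\bar M/\mu+V$. So for $\varepsilon=0$, the closure of the set of attainable vectors $w=w_1-w_2$ is exactly the half-space*

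$$w^\top(m_1-m_2)\ge2R\log\frac{1+R}{1-R}.$$

### Attainable Weights for Near-Optimal Representations

We now treat arbitrary heads and arbitrary means. The relevant quantity is the matrix

$$\Gamma=\frac1k\sum_{i\ne j}e^{-D_{ij}}(m_i-m_j)(m_i-m_j)^\top.$$

It is, approximately, the least pooled covariance of any data on which the head is trained. To state the errors, let $\Delta=\min_{i\ne j}\|m_i-m_j\|$, let $D_{\max}=\max_{i,j}|D_{ij}|$, and put

$$\varrho=\frac{2(k-1)\|C\|}{\Delta^2},\qquad \theta=\max_i\sum_{j\ne i}\big(e^{-D_{ij}}+e^{-D_{ji}}\big),\qquad \zeta=\theta(1+D_{\max}).$$

**Proposition 3** (Criterion for attainability). *Let $\varepsilon=0$.*

*(i) Every trained head satisfies*

$$C\succeq e^{-2h}\,\Gamma,$$

*where $h=\max_i\mathbb E[-\log q_i\mid c=i]$ is its largest class-wise loss. If $\varrho\le1$, then $h\le k\varrho\log(ek/\varrho)$.*

*(ii) Every head with $\zeta\le1/25$ and*

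$$C\succ e^{16\zeta}\,\Gamma$$

*is attainable. The individual covariances can also be prescribed, provided $C_\ell\succ ke^{16\zeta}\Gamma$ for every $\ell$.*

*Proof.* See supplementary material. □

Neither factor depends on the dimension. For fixed $k$, the first tends to one as $\varrho\to0$. If $\Gamma\preceq C$, then $\theta\le k\varrho/2$, because $\Delta^2\theta/k\le\mathrm{tr}\,\Gamma\le(k-1)\|C\|$. So the second factor also tends to one, provided $D_{\max}=o(1/\varrho)$. In this range, attainability is asymptotically the condition $\Gamma\preceq C$, which is convex in $(W,b)$.

**Corollary 2.** *Let $\varepsilon=0$. Suppose that the distances $\|m_i-m_j\|$, $i\ne j$, and the eigenvalues of the matrices $C_\ell/\sigma^2$ lie in $[1/a,a]$. There is a constant $K=K(k,a)$ such that, for small $\sigma$ and in every dimension:*

- *every trained head has $D_{ij}\ge\log\sigma^{-2}-K$ for all $i\ne j$;*
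- *every head with $\log\sigma^{-2}+K\le D_{ij}\le\sigma^{-2}$ for all $i\ne j$ is trained on a law with exactly the statistics $(m_\ell,C_\ell)$.*

*Proof.* For a trained head, $e^{-D_{ij}}\Delta^2/k\le\|\Gamma\|\le e^{2h}a\sigma^2$ and $h\to0$. For a head as in the second claim, both $\zeta$ and $\|\Gamma\|/\sigma^2$ are $O_{k,a}(e^{-K})$, so Proposition 3(ii) applies for large $K$. □

For fixed means, the limits of trained heads divided by $\log\sigma^{-2}$ therefore form exactly the polyhedron $\{D_{ij}\ge1\text{ for }i\ne j\}$. This is the entire feasible set of the hard-margin support vector machine on the class-wise means.

For example, take $m_\ell=e_\ell\in\mathbb R^3$, $b=0$ and

$$w_1=(2,3,3),\qquad w_2=(-1,4,-7),\qquad w_3=(-1,-7,4).$$

All margins are at least one, yet $\mathrm{Cos}(w_1,\bar m_1)<0$. For small $\sigma$, a positive multiple of this head is trained on data with $C_\ell=\sigma^2I$ exactly. The same holds after embedding in any higher dimension. So the near-optimal assumption alone does not imply alignment, and some hypothesis on the shape of the classes is needed.

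**Remark 2** (Layers without biases). *If $b=0$ is imposed during training, inequality (4) still holds, and so does the lower bound of Corollary 2 under A1 (see supplementary material). Every attainable head with $b=0$, including $W_\star$ and the example above, also minimizes the bias-free loss.*

## Consequences for Transfer Learning

Seddik and Tamaazousti (2022) initialize the Softmax layer with the centred means, and fix the scale by spectral normalization. The function $g$ supplies a scale with a guarantee. Put

$$r_c=\frac{k-2}{k-1},\qquad r=\max(R,r_c),\qquad \mathcal L_\star(R)=\log k-\frac{R^2}{r^2}\big(\log k-H_k(r)\big).$$

**Proposition 4** (Minimax initialization). *Let $\varepsilon=0$. On every law, the head*

$$W_0=\frac{g(r)}k\,\Sigma^{-1}\bar M,\qquad b_0=-W_0^\top m$$

*has loss at most $\mathcal L_\star(R)$. Under Assumption 1, there is a law with the prescribed statistics on which no classifier, linear or not, has smaller cross-entropy than $\mathcal L_\star(R)$. If in addition $R\ge r_c$, then $W_0=W_\star$.*

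*Proof.* See supplementary material. □

The proof reduces to the free energy of the Curie–Weiss–Potts model (Ellis and Wang 1990), whose critical inverse temperature is $g(r_c)$.

Bao et al. (2019) relate the H-score to the optimal loss through a local approximation. Proposition 4 gives the best possible upper bound on that loss in terms of the H-score, so it certifies a source model without any training. For instance, with $k=10$ and $R=0.9$, the initialization has loss at most $0.501$, against $\log10\approx2.303$ for uniform predictions.

## Conclusion

Means and covariance bound the weights of a trained Softmax layer from below, but leave their direction largely free. For symmetric statistics, the centred class-wise means are the smallest weights that training can return. For well-separated classes, they are also minimax for the loss. Our exact constants concern the pooled covariance and the loss without weight decay. When each class covariance is prescribed separately, we determine the margin threshold only up to an additive constant.

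## References

Bao, Y.; Li, Y.; Huang, S.-L.; Zhang, L.; Zheng, L.; Zamir, A.; and Guibas, L. 2019. An information-theoretic approach to transferability in task transfer learning. *ICIP*. arXiv:2212.10082.

Beck, A.; Bar Sinai, Y.; and Levi, N. 2026. The implicit bias of logit regularization. arXiv:2602.12039.

Ellis, R. S.; and Wang, K. 1990. Limit theorems for the empirical vector of the Curie–Weiss–Potts model. *Stochastic Processes and their Applications*, 35(1).

Farnia, F.; and Tse, D. 2016. A minimax approach to supervised learning. *NeurIPS*.

Harremoës, P.; and Topsøe, F. 2001. Inequalities between entropy and index of coincidence derived from information diagrams. *IEEE Transactions on Information Theory*, 47(7).

Lanckriet, G.; El Ghaoui, L.; Bhattacharyya, C.; and Jordan, M. I. 2002. A robust minimax approach to classification. *JMLR*, 3.

Nishiyama, T. 2022. On relations between tight bounds for symmetric f-divergences and binary divergences. arXiv:2210.09571.

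Papyan, V.; Han, X. Y.; and Donoho, D. L. 2020. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 117(40).

Pomatto, L.; Strack, P.; and Tamuz, O. 2023. The cost of information: The case of constant marginal costs. *American Economic Review*, 113(5).

Qin, J.; and Zhang, B. 1997. A goodness-of-fit test for logistic regression models based on case-control data. *Biometrika*, 84(3).

Seddik, M. E. A.; and Tamaazousti, M. 2022. Neural networks classify through the class-wise means of their representations. *AAAI*.

Timpanaro, A. M.; Guarnieri, G.; Goold, J.; and Landi, G. T. 2019. Thermodynamic uncertainty relations from exchange fluctuation theorems. *Physical Review Letters*, 123: 090604.

## Supplementary Material

### Proof of Lemma 2

Let $\Phi(x,c)$ list the quantities $1_{c=\ell}$, $1_{c=\ell}\,x$ and $1_{c=\ell}\,xx^\top$ for $\ell\in[k]$, together with $q-y$ and $(q-y)x^\top$. Let $\mathcal S$ be the convex hull of its range, and let $s=\mathbb E\Phi$ under the given law.

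The point $s$ lies in the relative interior of $\mathcal S$. Otherwise, some affine function would vanish at $s$ and be nonnegative, but not identically zero, on $\mathcal S$. Its composition with $\Phi$ would be continuous and nonnegative with mean zero. By full support it would vanish everywhere, a contradiction.

Fix $\xi\in\mathbb R^p$ and $\ell\in[k]$. As $t\to\infty$, $t^{-2}\Phi(t\xi,\ell)$ tends to the vector $d$ that has $\xi\xi^\top$ in the second-moment entry of class $\ell$ and zeros elsewhere. For any $s'\in\overline{\mathcal S}$,

$$s'+d=\lim_{t\to\infty}\big[(1-t^{-2})s'+t^{-2}\Phi(t\xi,\ell)\big]\in\overline{\mathcal S}.$$

Let $d_\star$ have $(C_\ell-C_\ell')/k$ in the second-moment entries and zeros elsewhere. Decomposing into rank-one matrices gives $s+2d_\star\in\overline{\mathcal S}$. The midpoint of a relative interior point and a closure point of a convex set belongs to the set. So $s+d_\star$ is a finite convex combination of values of $\Phi$, and this combination is the required law. □

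### Proof of the Converse in Proposition 1

We first realize $D$ as a matrix of divergences. That every positive array can be so realized is known from Pomatto, Strack, and Tamuz (2023). We give a construction that also has the rank we need.

For positive $(A_{ij})_{i\ne j}$ and small $\eta>0$, define probabilities $\nu_i$ on the symbols $0,1,\dots,k,1',\dots,k'$ by

$$\nu_i(j)=\eta A_{ij}\ \ (j\ne i),\qquad \nu_i(i)=e^{-1/\eta},\qquad \nu_i(j')=\eta(1+1_{i=j}),$$

with the remaining mass on $0$. Let $F_\eta(A)_{ij}=\mathrm{KL}(\nu_i\|\nu_j)$ for $i\ne j$. Symbol $j$ contributes $A_{ij}+o(1)$ to this divergence, and the other symbols contribute $o(1)$. This is uniform on a small closed box centred at $D$. For small $\eta$, the map $A\mapsto A+D-F_\eta(A)$ therefore preserves the box. Brouwer's theorem gives $A$ with $F_\eta(A)=D$.

By affine independence, each symbol $s$ can be assigned a point $x_s$ with $q(x_s)\propto(\nu_i(s))_{i\in[k]}$. The means $m_i'=\sum_s\nu_i(s)x_s$ satisfy $z_i(m_i')-z_j(m_i')=D_{ij}$, so $m_i-m_i'\in\ker W^\top$. The primed symbols give the matrix $(\nu_i(s))$ rank $k$. We can thus translate the points $x_s$ by elements of $\ker W^\top$ so that $m_i'=m_i$.

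Give class $i$ the distribution $\sum_s\nu_i(s)\delta_{x_s}$, and add independent standard Gaussian noise in $\ker W^\top$. The posterior is $q(x)$, so the head is trained. The logits of the primed symbols affinely span $\mathbb R^k$ modulo constants, so $C\succ0$. □

### Proof of Proposition 2(ii)

**Extremal laws.** For $r\in(0,1)$ and $\omega\in(0,1]$, define a law $\mathbb Q_{r,\omega}$ as follows.

- With probability $\omega$, choose $j\in[k]$ uniformly, set $x=m+\bar m_j/(\omega r)$, and draw $c$ from $u+r(e_j-u)$.
- Otherwise, set $x=m$ and draw $c$ uniformly.

The classes are balanced and have means $m_\ell$. The total covariance is $B/(\omega r^2)$.

Consider a head $z=W^\top(x-m)$ with $W=t\bar M/\mu+V$. Its logits are $t(e_j-u)/(\omega r)$ at the $j$-th point and $0$ at $m$. By equation 3, $q(x)=\mathbb E[y\mid x]$ whenever $t=\tau\omega r^2g(\tau r)$.

Given $s\in(0,1)$, choose $r=\max(s,r_s/\tau)$ and $\omega=s^2/r^2$. The head with $t=\kappa(s)$ is then trained on a law with pooled covariance $(s^{-2}-1)B$. For $s=R$ this covariance is $\sigma^2\Pi$. Taking $V=0$ and adding independent $\mathcal N(0,\sigma^2(I-\Pi))$ noise shows that $W_\star$ is attainable.

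The function $\kappa$ is continuous and increasing, and tends to $\log\frac{1-\varepsilon}\varepsilon$ as $s\to1$. Each $t$ in the stated range is therefore $\kappa(s)$ for some $s>R$. The corresponding law has pooled covariance $\prec\sigma^2I$.

**A law with full support.** Given $c$, draw $z\sim\mathcal N(t(e_c-u),\lambda^2P)$. Draw $\xi\sim\mathcal N(0,I-\Pi)$ independently, and put

$$x=m+\xi+\bar M(z-V^\top\xi)/t.$$

Then $W^\top(x-m)=z$, the class-wise means are $m_\ell$, and each class has full support when $\lambda>0$. By permutation symmetry, $\mathbb E[q-y]=0$ and $\mathbb E[(q-y)z^\top]$ is a multiple of $P$. Its trace is $\mathbb E[q^\top z]-\tau\chi t$.

At $\lambda=0$ the trace equals $\chi t(\rho-\tau)$, where $\rho g(\rho)=t$. This is negative because $t<\log\frac{1-\varepsilon}\varepsilon$. As $\lambda\to\infty$ the trace tends to $+\infty$, because $q^\top z\ge\max_jz_j-\log k$. So it vanishes at some $\lambda>0$. Equation 1 then holds, by independence of $\xi$.

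**Conclusion.** Mix the extremal law with a small amount of this law. The means and equation 1 are preserved, each class has full support, and the pooled covariance $C'$ remains $\prec\sigma^2I$. By Lemma 2, we may add $\sigma^2I-C'$ to each class covariance. □

### Proof of Proposition 3(i) and Remark 2

Let $\tilde c$ be the label of the relabelled law. Conditioning on $x$ gives

$$C=\mathbb E[(x-m_{\tilde c})(x-m_{\tilde c})^\top]\succeq\mathbb E\,\mathrm{Cov}(m_{\tilde c}\mid x)=\frac12\sum_{i\ne j}\mathbb E[q_iq_j](m_i-m_j)(m_i-m_j)^\top. \tag{5}$$

Since $\log(q_iq_j)=2\log q_i-(z_i-z_j)$, Jensen's inequality gives $\mathbb E[q_iq_j\mid c=i]\ge e^{-2h-D_{ij}}$. Using classes $i$ and $j$, we obtain

$$\mathbb E[q_iq_j]\ge\frac{e^{-2h}}k\big(e^{-D_{ij}}+e^{-D_{ji}}\big). \tag{6}$$

Substitution into (5) proves $C\succeq e^{-2h}\Gamma$.

The right side of (5) has rank at most $k-1$ and norm at most $\|C\|$. Taking its trace gives

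$$1-\mathbb E\|q\|^2=\sum_{i\ne j}\mathbb E[q_iq_j]\le\varrho. \tag{7}$$

Put $s=1-\max_jq_j$, so that $s\le1-\|q\|^2$. Fano's inequality gives $H(q)\le s\log(ek/s)$, and this function of $s$ is concave and increasing on $[0,1]$. Equation 1 gives $\mathcal L=\mathbb EH(q)$. Therefore $h\le k\mathcal L\le k\varrho\log(ek/\varrho)$.

Without biases, only the second part of equation 1 holds. Under Assumption 1 both $v$ and $z$ are linear in $x$, so the proof of (4) is unchanged. Under A1 alone, let $v_0=\bar M^\top x/\mu$, whose mean on class $c$ is $e_c-u$. Since $\mathbb E[(q-e_c)^\top v_0]=0$,

$$1-\mathbb E\|q\|^2=\mathbb E\|e_c-u-v_0\|^2-\mathbb E\|q-u-v_0\|^2\le\frac{\mathrm{tr}(\bar M^\top C\bar M)}{\mu^2}\le\varrho.$$

So (7) still holds, as do (6) and $\mathcal L=\mathbb EH(q)$. These give $h\to0$ and $e^{-D_{ij}}\le ke^{2h}\varrho$, as required. □

### Proof of Proposition 3(ii)

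We construct a law concentrated near the $k$ means whose posterior is exactly $q$, and then bound its covariance.

**Construction.** Since $\theta\le1/25$, all margins $D_{ij}$ with $i\ne j$ are positive. Define the symmetric convex body

$$\mathcal K=\Big\{\xi:\ \|\xi\|\le\max_{i,j}\|m_i-m_j\|,\ \ \max_{i,j}|(w_i-w_j)^\top\xi|\le2D_{\max}\Big\}.$$

It contains every $m_i-m_j$, because any two logits at a class-wise mean differ by at most $D_{\max}$.

For $(a,\xi)\in\Omega=[\frac12,\frac32]^k\times(8\theta\mathcal K)^k$, put $x_i=m_i+\xi_i$ and $A_{ij}=a_iq_j(x_i)/q_i(x_i)$. Since $16/25<\log2$,

$$A_{ij}\le a_ie^{16\theta D_{\max}}e^{-D_{ij}}\le2a_ie^{-D_{ij}}\qquad(i\ne j). \tag{8}$$

Let $\gamma=\mathcal N(0,I_p)$ and $\eta\ge0$, and consider the measures

$$\nu_j=\sum_iA_{ij}\delta_{x_i}+\eta q_j\gamma=q_j\cdot\Big(\sum_i\frac{a_i}{q_i(x_i)}\delta_{x_i}+\eta\gamma\Big).$$

They are probability measures with means $m_j$ exactly when $(a,\xi)$ is a fixed point of the map

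$$a_j'=1-\sum_{i\ne j}A_{ij}-\eta\int q_j\,d\gamma,$$

$$\xi_j'=-\frac1{a_j}\Big[\sum_{i\ne j}A_{ij}(m_i-m_j+\xi_i)+\eta\int(x-m_j)q_j\,d\gamma\Big].$$

For $\eta=0$, inequality (8) gives $a_j'\in[1-3\theta,1]$ and $\xi_j'\in6\theta(1+8\theta)\mathcal K$. Since $6(1+8\theta)<8$, the image lies in a compact subset of the interior of $\Omega$. The map therefore preserves $\Omega$ for small $\eta>0$, and Brouwer's theorem gives a fixed point. The balanced law with classes $\nu_j$ has full support and posterior $q$, so the head is trained on it.

**Covariance.** Let $\eta\to0$ along a sequence on which the fixed points converge. The pooled covariances converge to the pooled covariance $C'$ of the limiting law. In the limit,

$$a_i\le1,\qquad \sum_iA_{ij}=1,\qquad m_j=\sum_iA_{ij}x_i.$$

By (8), the off-diagonal row and column sums of $A$ are at most $2\theta$.

Fix $n\in\mathbb R^p$. Put $f_i=n^\top x_i$, $\hat f_i=n^\top m_i$, $d=\hat f-f$, and

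$$\mathcal E(f)=\sum_{i\ne j}A_{ij}(f_i-f_j)^2.$$

The variance of $n^\top x$ on class $j$ is at most its mean square deviation from $f_j$. Hence $k\,n^\top C'n\le\mathcal E(f)$.

We have $d_j=\sum_{i\ne j}A_{ij}(f_i-f_j)$, so Cauchy–Schwarz gives $\|d\|^2\le2\theta\,\mathcal E(f)$. It follows that

$$\mathcal E(d)\le2\sum_{i\ne j}A_{ij}(d_i^2+d_j^2)\le8\theta\|d\|^2\le16\theta^2\mathcal E(f).$$

Since $\sqrt{\mathcal E}$ is a seminorm, $\mathcal E(f)\le(1-4\theta)^{-2}\mathcal E(\hat f)\le e^{16\theta}\mathcal E(\hat f)$. Inequality (8) also gives $\mathcal E(\hat f)\le e^{16\theta D_{\max}}k\,n^\top\Gamma n$. Together these yield

$$C'\preceq e^{16\zeta}\,\Gamma\prec C.$$

For small $\eta$ in the sequence, the constructed law therefore has pooled covariance $\prec C$, and Lemma 2 raises it to $C$. Each class covariance is at most $k$ times the pooled one, so the same lemma gives the claim about the $C_\ell$. □

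### Proof of Proposition 4

Put $\beta=g(r)$ and $F(\rho)=H_k(\rho)+\frac12\beta\chi\rho^2$. We first show that $r$ maximizes $F$ on $[0,1)$. Substitution gives

$$\log k-H_k(r_c)=\frac{k-2}k\log(k-1)=\frac12\chi r_c^2g(r_c). \tag{9}$$

For $k\ge3$, equations 3 and 9 and Rolle's theorem give a point of $(0,r_c)$ where $g=g(r_c)$. Hence $r_s<r_c$. For $k=2$, $r_s=r_c=0$.

In both cases, $\{g\le\beta\}$ is an interval that contains $[r_c,r]$ and has right endpoint $r$. Since $F'(\rho)=\chi\rho(\beta-g(\rho))$, the maximum of $F$ is at $0$ or at $r$. By (9), $F(r)\ge F(r_c)\ge\log k=F(0)$, so it is at $r$.

The head $(W_0,b_0)$ has logits $\beta v$. Lemma 1 gives, pointwise,

$$\log\sum_je^{\beta v_j}=H(q)+\beta(q-u)^\top v\le H(q)+\frac\beta2\|q-u\|^2+\frac\beta2\|v\|^2\le F(r)+\frac\beta2\|v\|^2.$$

Subtract $\beta v_c$ and take expectations. By equation 2,

$$\mathcal L\le H_k(r)+\tfrac12\beta\chi(r^2-R^2).$$

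This equals $\mathcal L_\star(R)$, immediately if $r=R$ and by (9) if $r=r_c$.

Under Assumption 1, take $\mathbb Q_{r,\omega}$ with $\omega=R^2/r^2$, and add independent $\mathcal N(0,\sigma^2(I-\Pi))$ noise. This law has the prescribed statistics. The conditional entropy of $c$ given $x$ is

$$\omega H_k(r)+(1-\omega)\log k=\mathcal L_\star(R),$$

and it bounds the cross-entropy of every classifier from below.

Finally, if $R\ge r_c$, then $R\ge r_s$ and $W_0=g(R)R^2\bar M/\mu=W_\star$. □
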